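# The Vocabulary Barrier in Discrete Flow Matching: A Tight Trade-off between Jumps and Samples for All Probability Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical cost of a large vocabulary in Discrete Flow Matching (DFM) when the probability path and the loss are both chosen optimally. Suppose that the data take $N$ values, the flow makes at most $L$ jumps in expectation, and the Bregman loss has condition number $\kappa$. We prove that the smallest worst-case sample overhead of loss minimization, relative to the information-theoretic rate, is
$$1+N^{1/L}/\kappa,$$
up to factors polylogarithmic in $N^{1/L}$. The lower bound allows any source, schedule, auxiliary states, self-correcting transitions and loss weights. It already holds for three candidate velocities, one of which is exact. A noisy walk on a prefix tree attains the upper bound. For $d$ tokens from a vocabulary of size $M$, the optimal overhead of the squared loss is about $M^d$ with one jump and about $M$ with $d$ jumps. It is bounded if and only if the flow may make $\Omega(d\log M)$ jumps.

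**Keywords:** Discrete Flow Matching, Sample Complexity, Lower Bounds, Probability Path Design

## 1 Introduction

We prove a trade-off between the number of jumps a discrete flow makes and the number of samples needed to train it. DFM [Campbell et al., 2024; Gat et al., 2024] generates data with a Continuous-Time Markov Chain (CTMC). Its velocity is fitted by regression onto the velocities of prescribed conditional chains. The designer chooses these chains, and also the Bregman divergence used in the regression [Lipman et al., 2024; Shaul et al., 2025].

Su et al. [2025] analyze this procedure for the squared loss on $[M]^d$. Their bound on the total variation error has a factor $\sqrt M$ for factorized velocities and $M^{d/2}$ for general ones. From these upper bounds they argue that the vocabulary factor is intrinsic and that factorization matters statistically. They leave open whether the polynomial dependence on $M$ reflects real hardness.

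A hard example for one path cannot settle this question, since another path might avoid it. A sharper inequality between error and population loss cannot settle it either, since rescaling the loss changes the constant but not the trained model. We therefore study the number of samples that loss minimization needs, and optimize it over all designs.

**Contributions.**

- **A Lower Bound for Every Path.** Every design with $L$ jumps and condition number $\kappa$ needs about $N^{1/L}/(\kappa\epsilon^2)$ samples to prefer the exact velocity reliably to two velocities with error $\epsilon$ (Theorem 3.1). A direct test needs $O(1/\epsilon^2)$ samples. We know of no earlier sample lower bound that expresses the cost of DFM training through the number of jumps.
- **A Matching Design.** A flow that writes letters, makes occasional mistakes and erases them attains this bound up to logarithmic factors (Theorem 4.1). The mistakes remove a factor $L$ from the guarantee for the noiseless flow.
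- **The Jump–Sample Law.** Together these results give the optimal overhead for all $N$, $L$ and $\kappa$ (Theorem 5.1). The squares of the two factors of Su et al. are the cases $L=d$ and $L=1$. Polynomial dependence on $M$ is unavoidable for well-conditioned losses and $O(d)$ jumps. A factor $\log M$ more jumps removes it.

**Organization.** Section 2 defines designs and their overhead. Sections 3 to 5 state the results, and Sections 6 and 7 discuss them. Appendix A covers related work. Appendices B to D contain the proofs.

**Notation.** The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ refer to absolute positive constants. We write $\delta_x$ for a point mass and $|\mu|$ for the total mass of a positive measure. Absolute values, maxima and inequalities of vectors are entrywise. The Bregman divergence of $\Phi$ is $D_\Phi(a,b)=\Phi(a)-\Phi(b)-\nabla\Phi(b)^\top(a-b)$.

## 2 Preliminaries

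**Continuous-Time Markov Chains.** Let $\mathcal S$ be a finite state space in which each state has a set of allowed moves, and let $0<T\le\infty$. A *velocity* $v$ assigns to each $(z,t)\in\mathcal S\times[0,T)$ a nonnegative vector of rates for the moves out of $z$. Velocities are measurable and bounded on compact time intervals.

**Discrete Flow Matching.** Let $\mathcal X$ be the data space, with $|\mathcal X|=N\ge2$.

**Definition 2.1 (Design).** A design consists of:

1. a state space $\mathcal S$, a horizon $T$, a source distribution on $\mathcal S$, and a decoder $\mathrm{dec}:\mathcal S\to\mathcal X\cup\{\bot\}$;
2. for each $x\in\mathcal X$, a conditional velocity $u_x$ whose chain, started from the source, satisfies $\Pr[\mathrm{dec}(X_t)=x]\to1$ as $t\to T$;
3. a measurable family of convex $C^2$ functions $\Phi=\Phi_{z,t}$ of the rate vector.

Let $p_x(z,t)$ be the marginal law of the chain with velocity $u_x$. We abbreviate $\int_0^T\sum_z(\cdot)\,dt$ to $\int$. For a data distribution $P$, the marginal velocity is
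$$u^P=\frac{\sum_xP(x)\,p_xu_x}{\sum_xP(x)\,p_x},$$
with $0/0=0$. By linearity of the Kolmogorov equation, its chain has marginals $\sum_xP(x)p_x$, so it generates $P$.

For a general velocity $v$, let $P^v$ be any limit point of the law of $\mathrm{dec}(X_t)$ as $t\to T$. All results hold for every such choice. We call $v$ *admissible* if $v\le2\max_xu_x$.

Given i.i.d. samples $x_1,\dots,x_n$ from $P$, the empirical conditional flow matching loss is
$$\widehat{\mathcal L}(v)=\frac1n\sum_{i=1}^n\ell(x_i;v),\qquad \ell(x;v)=\int p_x\,D_\Phi(u_x,v).$$
As in Su et al. [2025], the averages over time and state are exact, so the data are the only source of noise.

**Definition 2.2 (Jump Budget and Condition Number).** A design has *jump budget* $L\ge1$ if $\int p_x\|u_x\|_1\le L$ for every $x$. It has *condition number at most* $\kappa$ if there is a measurable family of positive definite matrices $W=W_{z,t}$ with
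$$W\preceq\nabla^2\Phi(a)\preceq\kappa W\qquad\text{for }0\le a\le2\max_xu_x,$$
and with $\int p_x\,u_x^\top Wu_x<\infty$ for every $x$.

Thus $L$ bounds the expected number of jumps of the exact sampler for every data distribution. The matrices $W$ may be ill-conditioned and may vary arbitrarily with $(z,t)$. Every positive definite quadratic loss with finite values has $\kappa=1$.

**Remark 2.1 (Scope).** The factorized mixture path on $[M]^d$ has $L=d$ for every source and schedule. The squared loss of Su et al., summed over coordinates and including its diagonal entries, is a positive definite quadratic form. It is covered under any positive time weights that keep it finite. Conditional velocities may also depend on the source sample or on other auxiliary randomness. Averaging these variables out preserves the jump budget and changes $\ell(x;v)$ by a term independent of $v$.

**Definition 2.3 (Overhead).** The overhead $\Gamma$ of a design is the least number such that
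$$\mathbb E\,\mathrm{TV}(P,P^{\hat v})^2\le\Gamma\,\frac{\log|\mathcal F|}{n}$$
for every $P$, every $n\ge1$, every finite class $\mathcal F\ni u^P$ of at least two admissible velocities, and every minimizer $\hat v$ of $\widehat{\mathcal L}$ over $\mathcal F$.

The minimum distance estimator over $\{P^v:v\in\mathcal F\}$ satisfies this inequality with an absolute constant [Devroye and Lugosi, 2001]. Hence $\Gamma$ measures the cost of training by flow matching, separately from the size of the model class. It does not change when the loss is rescaled.

## 3 Lower Bounds for All Probability Paths

This section shows that no choice of path avoids the vocabulary barrier within a given jump budget.

**Theorem 3.1 (Universal Lower Bound).** There is an absolute constant $c>0$ with the following property. Take any design with jump budget $L$ and condition number at most $\kappa$. Let $0<\eta\le1/2$, and suppose that
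$$G:=c\,\eta^{11}\,\frac{N^{(1-\eta)/L}}{\kappa}\ge1.$$
Then there are a distribution $P$, a vector field $\Delta$ and $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$:

1. the velocities $v_\pm=u^P\pm\epsilon\Delta$ are admissible, and $\mathrm{TV}(P,P^{v_\pm})\ge\epsilon$;
2. for every $1\le n\le G/\epsilon^2$,
$$\Pr\Big[\min\{\widehat{\mathcal L}(v_+),\widehat{\mathcal L}(v_-)\}<\widehat{\mathcal L}(u^P)\Big]\ge c.$$

For a quadratic loss one may take $\epsilon_0=c\eta^3$.

*Proof.* The proof is in Appendix B. ∎

**Remark 3.1 (Constant Accuracy).** Take $N=M^d$, $L=d$, a quadratic loss and $\eta=0.01$. For large $M$, reliably reaching a fixed constant accuracy requires $\Omega(M^{0.99})$ samples, for every $d$ and every path. The candidates are fixed before the data are drawn. The theorem therefore also applies when trained models are compared by their held-out loss.

**Roadmap of the Proof.** A flow conveys $\log N$ nats in $L$ jumps. Roughly, a typical jump must multiply the posterior probability of the endpoint by $N^{1/L}$. Some outcomes are therefore decided at states where their posterior probability is still tiny, and a well-conditioned loss charges little for errors there. Other outcomes produce large sampling fluctuations in the same loss.

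Lemma B.3 assigns masses to outcomes so that each effect occurs. Lemma B.4 combines both effects in one distribution. Lemma B.5 constructs a velocity error that the fluctuations conceal. Lemma B.1 shows that later self-correction cannot undo this error.

## 4 Upper Bounds with Noisy Tree Flows

We next construct designs that match the lower bound.

**Definition 4.1 (Tree Design).** Fix integers $b\ge2$ and $h\ge1$ with $b^h\ge N$, a noise level $\delta\in[0,1/2]$, and $\kappa\ge1$. Identify $\mathcal X$ with a set of words of length $h$ over $[b]$.

The states are the words of length at most $h$. The chain starts at the empty word, $T=\infty$, and words of length $h$ are absorbing. States outside $\mathcal X$ decode to $\bot$. A move appends a letter or deletes the last letter. It is *inner* if both of its endpoints have length less than $h$.

With $\beta=\delta/(b+1)$, the conditional rate of a move is
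$$\mathbf 1\{\text{the move decreases the tree distance to }x\}+\beta\,\mathbf 1\{\text{the move is inner}\}.$$
The loss is generated by $\Phi(a)=\sum_y\varphi(a_y)$, where $\varphi''(s)=1/\max\{s,3/\kappa\}$.

Admissible rates are less than $3$, so $\kappa=1$ gives the ordinary squared loss. For $b=M$ and $h=d$ the velocity is factorized: each move unmasks or remasks one token.

**Theorem 4.1 (Estimation with Tree Flows).** The tree design has jump budget $h(1+4\delta)$ and condition number at most $\kappa$. Its overhead satisfies
$$\Gamma\lesssim1+\frac{bh}{\kappa}\quad\text{if }\delta=0,\qquad\qquad \Gamma\lesssim1+\frac{b}{\delta\kappa}\quad\text{if }\delta>0.$$

*Proof.* The proof is in Appendix C. ∎

The second bound does not depend on the depth $h$. Neither bound requires early stopping or any assumption on $P$.

## 5 The Jump–Sample Law

Let $\Gamma^\star(N,L,\kappa)$ be the infimum of the overhead over all designs with jump budget $L$ and condition number at most $\kappa$.

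**Theorem 5.1 (Optimal Overhead).** For all integers $N\ge2$ and $L\ge1$ and all $\kappa\ge1$, with $q=N^{1/L}$,
$$1+\frac{q}{\kappa\,(1+\log q)^{11}}\ \lesssim\ \Gamma^\star(N,L,\kappa)\ \lesssim\ 1+\frac{q\,(1+\log q)}{\kappa}.$$

*Proof.* The proof is in Appendix D. ∎

For $N=M^d$ and quadratic losses, the theorem gives the following values. Here $\widetilde\Theta$ hides only powers of the logarithm of its argument.

| Jump budget | Example of a flow with this budget | Optimal overhead |
|---|---|---|
| $1$ | one jump to the whole sequence | $\widetilde\Theta(M^d)$ |
| $d$ | factorized mixture path | $\widetilde\Theta(M)$ |
| $kd$ | $k$ sub-tokens per token | $\widetilde\Theta(M^{1/k})$ |
| $\Theta(d\log M)$ | noisy binary tree | $\Theta(1)$ |

## 6 Discussion

Theorem 5.1 confirms the view of Su et al. that factorization has a statistical benefit, and traces that benefit to the number of jumps. Left-to-right unmasking has overhead $O(dM)$ under the squared loss. No quadratic design with $d$ jumps goes below $M/\mathrm{polylog}\,M$, even if it changes many tokens at once.

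The theorem also quantifies the two ways to remove the barrier. With a bounded condition number, order $d\log M$ jumps are necessary and sufficient. With $d$ jumps, a condition number of $M/\mathrm{polylog}\,M$ is necessary, and $M\log M$ is sufficient. The rapidly growing curvature of entropy losses at small rates is thus needed for worst-case efficiency at this jump budget.

The results have limits. The lower bound concerns loss minimization over a worst-case class, and does not say that a particular Transformer fails on particular data. It places no restriction on unsmoothed cross-entropy, for which $\kappa=\infty$. For non-quadratic losses, $\epsilon_0$ depends on the design. The budget counts jumps of the exact chain, several of which a discretized sampler may perform in one network evaluation. We have not optimized the constants or the logarithmic powers.

## 7 Conclusion

Over all probability paths, the optimal sample overhead of DFM is $1+N^{1/L}/\kappa$ up to logarithmic factors. This answers the hardness question of Su et al. [2025] for guarantees that hold uniformly over model classes.

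**Related Work: Statistical Rates for Discrete Generative Models.** Wan et al. [2026] bound the estimation error of mixture paths under an entropy loss. Kan et al. [2026] give vocabulary-free error bounds for discrete diffusion in terms of population losses. For masking, their bound is free of $M$ under score entropy but not under the squared loss. Cho and Wu [2026] prove nearly matching minimax bounds of order $N/n$ for unstructured score estimation under uniform and masking diffusion. Their lower bound reflects the size of the statistical model. Ours holds for a three-element model and measures the loss of efficiency caused by the training objective.

# Appendix

## A Related Work

**Choice of Loss.** Haghtalab et al. [2019] observe that the quadratic score barely separates thin distributions with disjoint supports. Foster and Krishnamurthy [2021] show that noise in one region can make least squares overlook errors in a low-variance region. Our lower bound uses both ideas. The new task is to find such regions inside an arbitrary CTMC and to relate their strength to its number of jumps. Foster et al. [2024] prove horizon-free guarantees for the logarithmic loss in sequential models.

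**Choice of Path.** Shaul et al. [2025] select paths by kinetic energy, and Guo et al. [2026] minimize the expected number of transitions for prescribed marginals. Beygelzimer et al. [2009] trade computation against squared error in tree reductions for conditional probabilities. Chao et al. [2026] use binary sub-tokens in masked diffusion. Backtracking walks on trees appear in approximate sampling [Sinclair and Jerrum, 1989] and noisy search [Feige et al., 1994]. Cundy and Ermon [2023] add a backspace action to sequence models. Definition 4.1 builds on these constructions.

**Techniques.** Lemma C.2 follows the exponential moment method for minimum contrast estimators [Zhang, 2006]. Lemma C.3 is a variant of the Hellinger process bounds of Kabanov et al. [1986].

## B Proof of Theorem 3.1

**Organization.** Section B.1 fixes notation, and Section B.2 proves two general lemmas. Section B.3 constructs the hard instance. Section B.4 compares the empirical losses.

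### B.1 Preliminaries

Let $J_x=p_xu_x$ be the flux vector and $j_x=\|J_x\|_1$, so that $\int j_x\le L$. For a signed measure $\nu$ on $\mathcal X$, define $p_\nu=\sum_x\nu(x)p_x$, and similarly $J_\nu$ and $j_\nu$.

Let $U$ be uniform on $\mathcal X$, and write $\bar p,\bar J,\bar j,\bar u$ for $p_U,J_U,j_U,u^U$. Integrals are restricted to $\{\bar p>0\}$, and all fields we construct vanish elsewhere. Put
$$\rho_x=p_x/\bar p\in[0,N],\qquad \bar\psi_x=J_x-\bar u\,p_x,\qquad \|a\|_W^2=a^\top Wa.$$

The three-point identity for Bregman divergences gives
$$\ell(x;v)-\ell(x;u)=\int p_xD_\Phi(u,v)-\int(\nabla\Phi(v)-\nabla\Phi(u))^\top(J_x-u\,p_x).\tag{B.1}$$

We also use Girsanov's formula for jump processes [Brémaud, 1981; see also Wan et al., 2026, Theorem 1]. Suppose that two chains have the same source and velocities $u,v$, with $v>0$ wherever $u>0$. The KL divergence between their path laws up to a stopping time $\varrho$ is
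$$\mathbb E_u\int_0^\varrho\sum_y\mathrm{kl}\big(u_y(X_t,t),v_y(X_t,t)\big)\,dt,\qquad \mathrm{kl}(a,b)=a\log\frac ab-a+b.\tag{B.2}$$
The function $\mathrm{kl}(a,b)$ lies between $(a-b)^2/(2\max\{a,b\})$ and $(a-b)^2/(2\min\{a,b\})$. It is also at most $(a-b)^2/b$.

Once a measure $\mu$ with full support is fixed, we write $P=\mu/|\mu|$, $p=p_\mu$, $J=J_\mu$, $j=j_\mu$ and $u=J/p=u^P$. We also set
$$\psi_\nu=J_\nu-u\,p_\nu,\qquad\psi_x=\psi_{\delta_x},\qquad\|\xi\|_J^2=\int\sum_y\frac{\xi_y^2}{J_y}.$$

### B.2 Auxiliary Lemmas

The first lemma certifies that a change of velocity changes the output.

**Lemma B.1 (Output Perturbation).** Let $1\le|\mu|\le4$. Let $\sigma$ be a signed measure with $|\sigma(x)|\le\mu(x)$ for all $x$, and put $k=p_\sigma/p$. Let $\xi$ be a field with $|\xi|\le5J$. Suppose that, for numbers $0<\delta\le V\le1\le\Lambda$,
$$|\mu|\operatorname{Var}_P(\sigma/\mu)\ge V,\qquad\|\psi_\sigma-\xi\|_J^2\le V-\delta,\qquad\|k\xi\|_J\le10\Lambda.$$
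Then for $|\theta|\le c\delta/\Lambda$, the velocity $v=u+\theta\xi/p$ is admissible and $\mathrm{TV}(P,P^v)\ge\delta|\theta|/80$.

*Proof.* Let $P_\theta$ be the normalization of $\mu+\theta\sigma$. Its marginal velocity $u_\theta$ satisfies
$$u_\theta-u=\frac{\theta\psi_\sigma}{p(1+\theta k)},\qquad u_\theta-v=\frac{\theta(\psi_\sigma-\xi-\theta k\xi)}{p(1+\theta k)}.$$
Since $|k|\le1$ and $|\psi_\sigma|\le2J$, both $u_\theta$ and $v$ lie between $(1-5|\theta|)u$ and $(1+5|\theta|)u$. In particular, $v$ is admissible. By (B.2), data processing and lower semicontinuity,
$$\mathrm{KL}(P_\theta\|P^v)\le\frac{\theta^2(1+C|\theta|)}{2|\mu|}\|\psi_\sigma-\xi-\theta k\xi\|_J^2\le\frac{\theta^2}{2|\mu|}\big(V-\delta+C\Lambda|\theta|\big).$$

Let $f=\sigma/\mu$. The density $w=P_\theta/P$ satisfies $w-1=\theta(f-\mathbb E_Pf)/(1+\theta\,\mathbb E_Pf)$. Hence
$$\mathrm{KL}(P_\theta\|P)=\mathbb E_P\,\mathrm{kl}(w,1)\ge\frac{\theta^2}{2|\mu|}\big(V-C|\theta|\big).$$
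Subtract the two bounds and use $\log a\le a-1$. For small $c$,
$$\frac{\theta^2\delta}{16}\le\sum_xP_\theta(x)\log\frac{P^v(x)}{P(x)}\le\sum_x(w(x)-1)\big(P^v(x)-P(x)\big)\le5|\theta|\,\mathrm{TV}(P,P^v).\qquad∎$$

**Lemma B.2 (Anti-Concentration).** There is an absolute $c_1\in(0,1)$ such that the following holds. If $g_1,\dots,g_n$ are i.i.d. and $\Pr[|g_1|\ge s]\ge1/256$, then $\Pr[|\sum_ig_i|\ge c_1s\sqrt n]\ge c_1$.

*Proof.* Put $\alpha=1/256$. Let $m$ be a median of $g_1$, let $Y=\sum_i(g_i-m)^2$, and let $E$ be the event $Y\ge\alpha ns^2/16$.

Suppose first that $\Pr[E]<\alpha/2$. With probability at least $\alpha/2$, at least $\alpha n/2$ indices satisfy $|g_i|\ge s$. If $|m|\le s/2$, this event would imply $E$. So $|m|>s/2$, and outside $E$ we have $|\sum_ig_i|\ge n|m|-\sqrt{nY}\ge ns/4$.

Now suppose that $\Pr[E]\ge\alpha/2$. Take independent copies $g_i'$ and put $d_i=g_i-g_i'$. Given the $g_i$, each inequality $|d_i|\ge|g_i-m|$ has probability at least $1/2$. Hence $\sum_id_i^2\ge Y/4$ with conditional probability at least $1/3$.

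The $d_i$ are independent and symmetric. Given their absolute values, the Paley–Zygmund inequality gives $(\sum_id_i)^2\ge\frac14\sum_id_i^2$ with probability at least $3/16$. Therefore $|\sum_id_i|\ge s\sqrt{\alpha n}/16$ with probability at least $\alpha/32$. A union bound over the two copies finishes the argument. ∎

### B.3 Construction of the Hard Instance

Set
$$\Lambda=\frac{10^4}{\eta},\qquad K=\frac{(N/\Lambda^2)^{(1-\eta)/L}}{3e^{145}}.$$
If the constant in Theorem 3.1 is small enough, then $G\ge1$ implies $N\ge\Lambda^4$, $K\ge1$ and $L\le\log N$.

Consider an outcome $x$ and a prospective mass $a>0$. Call $(z,t)$ *hidden* if $a(1+\rho_x)\le1/K$, and *exposed* otherwise. Define
$$f_x(a)=\int_{\text{exposed}}j_x\min\Big\{1,\frac3{a(1+\rho_x)}\Big\},\qquad m_x(a)=\int\frac{a\rho_x(\rho_x\bar j+j_x)}{(1+a\rho_x)^2},$$
$$r_x(a)=\int_{\text{hidden}}\frac{a\|\bar\psi_x\|_W^2}{\bar p},\qquad s_x(a)=\int\frac{a\|\bar\psi_x\|_W^2}{\bar p\,(1+a\rho_x)^3}.$$
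Informally, $f_x$ is the information carried at exposed points, and $r_x$ is the loss incurred by an error at hidden points. The quantity $s_x$ measures sampling noise, and $m_x$ controls interactions between outcomes.

**Lemma B.3 (Choice of Masses).** There are disjoint sets $\mathcal X_-,\mathcal X_+$ of size $\lfloor N/4\rfloor$, masses $a_x$, and numbers $\lambda,s_*>0$ with $\lambda s_*\gtrsim\eta^9N^{(1-\eta)/L}$, such that the following hold at $a=a_x$:

- (a) for $x\in\mathcal X_-$, we have $\Lambda/N\le a_x\le1/\Lambda$ and $f_x+48m_x+\lambda r_x\le1-\eta/2$;
- (b) for $x\in\mathcal X_+$, we have $1/N\le a_x\le1/\Lambda$ and $s_x\ge16\Lambda^5s_*(1+m_x)$.

*Proof.* Define the energy
$$E_x=\int\frac{\|\bar\psi_x\|_W^2}{\bar p\,(1+\rho_x)}.$$
It is finite by Definition 2.2 and Jensen's inequality. It is also positive. Otherwise $p_x$ would solve the Kolmogorov equation for $\bar u$, so $p_x=\bar p$, although the two output laws differ.

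The average of $\int\rho_x\bar j$ over $x$ is $\int\bar j\le L$. So at least half of the outcomes have $\int\rho_x\bar j\le2L$. Sort these outcomes by energy. Let $\mathcal X_-$ be the lowest $\lfloor N/4\rfloor$ and $\mathcal X_+$ the highest $\lfloor N/4\rfloor$. Put $E_*=\max_{x\in\mathcal X_-}E_x$.

For these outcomes, exchanging the order of integration gives
$$\int_0^\infty f_x\frac{da}a\le L\big(1+\log(3K)\big),\qquad\int_0^\infty m_x\frac{da}a=\int(\rho_x\bar j+j_x)\le3L,\qquad\int_0^\infty r_x\frac{da}a=\frac{E_x}K.$$
Put $\lambda=\eta K\log(N/\Lambda^2)/(2E_*)$. By the choice of $K$, every $x\in\mathcal X_-$ satisfies
$$\int_0^\infty(f_x+48m_x+\lambda r_x)\frac{da}a\le\Big(1-\frac\eta2\Big)\log\frac N{\Lambda^2}.$$
The interval $[\Lambda/N,1/\Lambda]$ has measure $\log(N/\Lambda^2)$ under $da/a$. This proves (a).

For (b), let $I=[1/N,1/\Lambda]$ and $0\le\rho\le N$. The initial segment of $I$ of length $1/(2\Lambda(1+\rho))$ has $a\rho\le3/2$. Hence $\int_I(1+a\rho)^{-3}da\ge1/(32\Lambda(1+\rho))$. For $x\in\mathcal X_+$ it follows that
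$$\int_Is_x\frac{da}a\ge\frac{E_*}{32\Lambda},\qquad\int_I(1+m_x)\frac{da}a\le4\log N.$$
This proves (b) with $s_*=E_*/(2^{11}\Lambda^6\log N)$. Finally,
$$\lambda s_*\ge\frac{\eta K}{2^{13}\Lambda^6}\gtrsim\eta^9N^{(1-\eta)/L}.\qquad∎$$

From now on, $f_x,m_x,r_x,s_x$ and the terms hidden and exposed refer to $a=a_x$. Write $a(S)=\sum_{x\in S}a_x$. We consider measures
$$\mu=\tau U+\sum_{x\in S}a_x\delta_x,\qquad\tau\in[1,2],\quad S=S_-\cup S_+,\quad S_\pm\subseteq\mathcal X_\pm.$$
For $x\in S$, a superscript $-x$ refers to the measure $\mu-a_x\delta_x$. Put
$$\pi_x=a_xp_x/p,\qquad B_x=J^{-x}+(1-\pi_x)a_xJ_x\le J.$$
Then
$$a_x\psi_x=(1-\pi_x)a_xJ_x-\pi_xJ^{-x}.\tag{B.3}$$
Define
$$F=\sum_{x\in S_-}\bigg[\int_{\text{exposed}}\Big((1-\pi_x)a_xj_x+\pi_x^2j^{-x}\Big)+\int_{\text{hidden}}4j\,(a_x\rho_x)^2\bigg],$$
$$R=\sum_{x\in S_-}a_xr_x,\qquad Q=\sum_{x\in S}\frac1{1+m_x}\int\pi_x^2\|B_x\|_1.$$

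**Lemma B.4 (Hard Distribution).** One can choose $\tau,S_-,S_+$ so that:

- (i) $a(S_-)$ and $a(S_+)$ lie in $[1/8,1]$;
- (ii) $a(S_-)-F-\lambda R\ge\eta/20$;
- (iii) $Q\le\Lambda$;
- (iv) the set $S_*=\{x\in S_+:a_x\int\|\psi_x\|_W^2/p\ge s_*(1+m_x)\}$ has $a(S_*)\ge1/16$.

*Proof.* Choose $\tau$ uniformly from $[1,2]$. Independently, include each $x\in\mathcal X_\pm$ in $S_\pm$ with probability $1/(Na_x)$.

**Step 1: Masses.** Each $a(S_\pm)$ has mean $\alpha=\lfloor N/4\rfloor/N\in[1/5,1/4]$ and variance at most $1/(4\Lambda)$. By Chebyshev's inequality, (i) fails with probability at most $90/\Lambda$.

**Step 2: Interactions.** Condition on $x\in S$, and put $y=a_x\rho_x$. The measure $\mu-a_x\delta_x$ dominates $U$, and its mean is at most $3U$. So $\pi_x\le y/(1+y)$, and
$$\mathbb E[\pi_x^2j^{-x}]\le\frac{3\bar j\,y^2}{(1+y)^2},\qquad\mathbb E[\pi_x(1-\pi_x)]\le\frac{3y}{(1+y)^2},\qquad\mathbb E\,j\le3\bar j+a_xj_x.$$
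Jensen's inequality and $a_x\le1$ also give
$$\mathbb E[1-\pi_x]\le\frac3{3+y}\le\min\Big\{1,\frac3{a_x(1+\rho_x)}\Big\}.$$
At hidden points $y\le1$, so $4(3\bar j+a_xj_x)y^2/a_x$ is at most $48$ times the integrand of $m_x$. Multiplying by the inclusion probabilities and summing, we obtain
$$\mathbb EF\le\frac1N\sum_{x\in\mathcal X_-}(f_x+48m_x),\qquad\mathbb ER=\frac1N\sum_{x\in\mathcal X_-}r_x,\qquad\mathbb EQ\le\frac1N\sum_{x\in\mathcal X_-\cup\mathcal X_+}\frac{3m_x}{1+m_x}\le2.$$
Thus (iii) fails with probability at most $2/\Lambda$.

Let $Y=a(S_-)-F-\lambda R$. Lemma B.3(a) gives $\mathbb EY\ge\eta/10$. Since $(Y-1)_+\le(a(S_-)-\alpha)^2$, we have $\mathbb E\min\{Y,1\}\ge\eta/10-1/\Lambda$. Hence (ii) holds with probability at least $\eta/20-1/\Lambda=499/\Lambda$.

**Step 3: The noise survives mixing.** Condition on $x\in S_+$, and write $\mu=\tau U+a_x\delta_x+\nu$. Let $\Omega=\{(z,t):p_\nu\le\Lambda\bar p\}$. Since $\mathbb E\nu\le U$, each point lies outside $\Omega$ with probability at most $1/\Lambda$. So, except with probability $2/\Lambda$, the set $\Omega$ carries at least half of the integral defining $s_x$.

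We have $p\psi_x=\tau\bar p\,\bar\psi_x+(p_\nu J_x-p_xJ_\nu)$. On $\Omega$ we also have $p\le2\Lambda(\bar p+a_xp_x)$. Therefore
$$a_x\int\frac{\|\psi_x\|_W^2}p\ge\frac1{8\Lambda^3}\int_\Omega\frac{a_x\,\|\tau\bar p\,\bar\psi_x+p_\nu J_x-p_xJ_\nu\|_W^2}{(\bar p+a_xp_x)^3}.$$
For fixed $\nu$ as above, the last integral is a nonnegative quadratic polynomial in $\tau$ with leading coefficient at least $s_x/2$. It is at least $s_x/(2\Lambda^2)$ outside an interval of length $2/\Lambda$.

By Lemma B.3(b), $\Pr[x\notin S_*\mid x\in S_+]\le4/\Lambda$. Hence $\mathbb E\,a(S_+\setminus S_*)\le1/\Lambda$, and $a(S_+\setminus S_*)>1/16$ has probability at most $16/\Lambda$. Outside this event, (i) implies (iv).

Since $90+2+16<499$, all four properties hold with positive probability. ∎

Fix such a $\mu$, and note that $1\le|\mu|\le4$. With $H=\nabla^2\Phi(u)$, define
$$\langle\xi,\xi'\rangle_H=\int\frac{\xi^\top H\xi'}p,\qquad\omega^2=\frac\kappa{\lambda s_*}.$$
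For a small enough constant in Theorem 3.1, Lemma B.3 and $G\ge1$ give $\omega\le1$.

**Lemma B.5 (Hard Direction).** There are $\sigma$ and $\xi$ that satisfy the hypotheses of Lemma B.1 with $\delta=\eta/40$, and for which
$$\|\xi\|_H^2\le20\omega^2s_*,\qquad P\{x:|\langle\xi,\psi_x\rangle_H|\ge\omega s_*\}\ge1/256.$$

*Proof.* Let $(e_x)_{x\in S}$ be independent uniform signs.

**Step 1: The part that changes the output.** Put $\sigma_-=\sum_{x\in S_-}e_xa_x\delta_x$. At each $(z,t)$, split it as $\sigma^{\rm hid}+\sigma^{\rm exp}$, according to whether that point is hidden or exposed for $x$. Define
$$Z=p_{\sigma^{\rm hid}}/\bar p,\qquad\chi=\mathbf 1\{|Z|\le1\},\qquad\zeta=\chi\,(J_{\sigma^{\rm hid}}-Z\bar J).$$
The vector in parentheses is the sum of $e_xa_x\bar\psi_x$ over the hidden $x\in S_-$. Since $p\ge\bar p$ and $H\preceq\kappa W$, we get $\mathbb E\|\zeta\|_H^2\le\kappa R$.

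Next,
$$\psi_{\sigma^{\rm hid}}-\zeta=(1-\chi)J_{\sigma^{\rm hid}}+\chi Z\bar J-Z(\bar p/p)J.$$
Because $1-\chi\le|Z|$ and $|J_{\sigma^{\rm hid}}|+\bar J\le J$, this vector is bounded in absolute value by $2|Z|J$. It depends only on the hidden signs, whereas $\psi_{\sigma^{\rm exp}}$ is centered and depends only on the exposed signs. So their cross term has mean zero.

By (B.3),
$$\sum_y\frac{(a_x\psi_x)_y^2}{J_y}\le(1-\pi_x)a_xj_x+\pi_x^2j^{-x}.$$
Also, $\mathbb EZ^2$ is the sum of $(a_x\rho_x)^2$ over the hidden $x\in S_-$. Together these facts give $\mathbb E\|\psi_{\sigma_-}-\zeta\|_J^2\le F$.

Define
$$V=\min_{w\in\mathbb R}\sum_{x\in S_-}\mu(x)\Big(\frac{\sigma_-(x)}{\mu(x)}-w\Big)^2=\sum_{x\in S_-}\frac{a_x^2}{\mu(x)}-\frac{\big(\sum_{x\in S_-}e_xa_x\big)^2}{\mu(S_-)}\le1.$$
On $S_-$ we have $\mu(x)\le a_x(1+2/\Lambda)$ and $a_x\le1/\Lambda$. Hence $\mathbb EV\ge a(S_-)-3/\Lambda$.

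Let $B=\min_{x\in S}\|B_x\|_1$ and $Q_-=\int B\,(p_{\sigma_-}/p)^2$. Since $m_x\le1$ on $S_-$, we have $\mathbb EQ_-\le2Q\le2\Lambda$. Lemma B.4(ii) now gives
$$\mathbb E\Big[V-\|\psi_{\sigma_-}-\zeta\|_J^2-\frac\lambda\kappa\|\zeta\|_H^2-\frac{Q_-}{\Lambda^2}\Big]\ge\frac\eta{20}-\frac5\Lambda\ge\frac\eta{40}.$$
Fix signs on $S_-$ for which the bracket is at least $\eta/40$. As $V\le1$,
$$\|\psi_{\sigma_-}-\zeta\|_J^2\le V-\frac\eta{40},\qquad\|\zeta\|_H^2\le\frac\kappa\lambda=\omega^2s_*,\qquad Q_-\le\Lambda^2.\tag{B.4}$$

**Step 2: The part that creates fluctuations.** For $x\in S_*$, put $c_x=\big(s_*/(a_x\|\psi_x\|_H^2)\big)^{1/2}$. Since $H\succeq W$, we have $c_x^2\le1/(1+m_x)$. Define
$$\sigma_+=\sum_{x\in S_*}e_xc_xa_x\delta_x,\qquad\sigma=\sigma_-+\omega\sigma_+,\qquad\xi=\zeta+\omega\psi_{\sigma_+}.$$
Let $Q_+=\int B\,(p_{\sigma_+}/p)^2$. Averaging over the remaining signs gives $\mathbb E\|\xi\|_H^2\le2\omega^2s_*$ and $\mathbb EQ_+\le\Lambda$.

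For $x\in S_*$, the coefficient of $e_x$ in $\langle\xi,\psi_x\rangle_H$ is $\omega s_*/c_x\ge\omega s_*$. So $|\langle\xi,\psi_x\rangle_H|\ge\omega s_*$ with probability at least $1/2$. With probability at least $1/3$, this inequality holds on a subset of $S_*$ whose $a$-mass is at least $a(S_*)/4$. Such a subset has $P$-mass at least $1/256$.

By Markov's inequality, the events $\|\xi\|_H^2>20\omega^2s_*$ and $Q_+>\Lambda^2$ each have probability at most $1/10$. Fix signs that give the subset above and avoid both events.

**Step 3: The hypotheses of Lemma B.1.** Clearly $|\sigma(x)|\le\mu(x)$. Since $\sigma=\sigma_-$ on $S_-$, we have $|\mu|\operatorname{Var}_P(\sigma/\mu)\ge V$. Moreover, $\psi_\sigma-\xi=\psi_{\sigma_-}-\zeta$, which is controlled by (B.4).

Fix any $x\in S$. Separating the term of $x$ from the others and using (B.3) gives
$$|\psi_{\sigma_+}|\le|a_x\psi_x|+J^{-x}+(1-\pi_x)J\le3B_x.$$
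Wherever $x$ contributes to $\sigma^{\rm hid}$, we have $\pi_x\le1/2$. Hence $|\zeta|\le2B_x$.

Thus $|\xi|\le5B_x\le5J$ for every $x\in S$, and so $\sum_y\xi_y^2/J_y\le25B$. It follows that $\|k\xi\|_J\le5(\sqrt{Q_-}+\sqrt{Q_+})\le10\Lambda$. ∎

### B.4 Main Proof of Theorem 3.1

Put $\Delta=3200\,\xi/(\eta p)$ and $v_\theta=u+\theta\xi/p$. Then $v_\pm$ correspond to $\theta=\pm3200\,\epsilon/\eta$. Lemmas B.1 and B.5 prove claim 1 for $\epsilon\le c\eta^3$.

For claim 2, write the two terms of (B.1) as
$$\ell(x;v_\theta)-\ell(x;u)=\theta^2A_\theta(x)-\theta g_\theta(x).$$
Here $A_\theta\ge0$. Also $\mathbb E_Pg_\theta=0$, because $\sum_x\mu(x)\psi_x=0$. As $\theta\to0$,
$$\mathbb E_PA_\theta\to\frac{\|\xi\|_H^2}{2|\mu|},\qquad g_\theta(x)\to g(x):=\langle\xi,\psi_x\rangle_H.$$
These limits follow by dominated convergence, with the integrable bounds $\kappa\|\xi\|_W^2/p$ and $\kappa\|\xi\|_W\|\psi_x\|_W/p$. Since $\mathcal X$ is finite, we may decrease $\epsilon_0$ so that
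$$\mathbb E_PA_\theta\le11\omega^2s_*,\qquad\max_x|g_\theta(x)-g(x)|\le c_1^2\omega s_*/8.$$
For a quadratic loss both limits are equalities for every $\theta$, so no decrease is needed.

By Lemmas B.2 and B.5, $|\sum_ig(x_i)|\ge c_1\omega s_*\sqrt n$ with probability at least $c_1$. For either sign of $\theta$, Markov's and Chebyshev's inequalities show that each of the bounds
$$\sum_iA_\theta(x_i)\le\frac{88\,n\omega^2s_*}{c_1},\qquad\Big|\sum_i(g_\theta-g)(x_i)\Big|\le\frac{c_1\omega s_*\sqrt n}2$$
fails with probability at most $c_1/8$. So all five inequalities hold with probability at least $c_1/2$.

On this event, take the candidate whose $\theta$ has the sign of $\sum_ig(x_i)$. Then
$$n\big(\widehat{\mathcal L}(v_\theta)-\widehat{\mathcal L}(u)\big)\le|\theta|\,\omega s_*\sqrt n\,\Big(\frac{88\,|\theta|\,\omega\sqrt n}{c_1}-\frac{c_1}2\Big).$$
This is negative whenever $n\le c/(\theta\omega)^2$. By Lemma B.3,
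$$\frac1{(\theta\omega)^2}\gtrsim\frac{\eta^{11}N^{(1-\eta)/L}}{\kappa\,\epsilon^2},$$
which proves claim 2. ∎

## C Proof of Theorem 4.1

**Organization.** Lemma C.1 describes the tree flow. Lemma C.2 controls a truncated velocity error of the minimizer. Lemma C.3 converts that error into total variation.

### C.1 Auxiliary Lemmas

Put $\gamma=3/\kappa$ and $u=u^P$. Let $\Pi^v$ be the path law of the chain with velocity $v$, and let $\mathbb E_v$ be expectation under it. Time integrals in this appendix are evaluated along the trajectory.

**Lemma C.1 (Tree Flow).** For every endpoint $x$, the conditional chain satisfies the following:

- its expected time before absorption is at most $2h$;
- its expected time at depth $h-1$ is at most $2$;
- its expected number of jumps is at most $h(1+4\delta)$.

Moreover, $\sum_xP(x)\Pi^{u_x}=\Pi^u$.

*Proof.* The chain is finite and is absorbed at $x$ almost surely. Let $\tau(z)$ be the expected time it spends at a non-leaf $z$. The parent of $x$ has $\tau=1$. For any other non-leaf $z$, let $z'$ be its neighbor toward $x$. Counting net crossings of this edge gives
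$$(1+\beta)\tau(z)-\beta\tau(z')=\mathbf 1\{z\text{ is a prefix of }x\}.$$
Hence $\tau=1$ on the proper prefixes of $x$, and $\tau\le\beta^k$ at distance $k\ge1$ from the set of prefixes.

At most $b^k$ states at distance $k$ branch off a given prefix. At depth $h-1$, the distance $k$ determines that prefix. The two expected times are therefore at most $h/(1-\delta)$ and $1/(1-\delta)$. Moves away from $x$ have total rate at most $\delta$. The number of jumps equals $h$ plus twice the number of such moves, which gives the third bound.

The total exit rate of each state is independent of $x$. On a trajectory ending at $z$, the moves toward $x$ outnumber the moves away from $x$ by $h-\operatorname{dist}(z,x)$. So for $\beta>0$, the posterior of $x$ given an unabsorbed history is proportional to
$$P(x)\Big(\frac\beta{1+\beta}\Big)^{\operatorname{dist}(z,x)/2}.$$
For $\beta=0$, it is $P$ conditioned on having prefix $z$. In both cases it depends only on $z$. The mixture thus has jump intensity $u(X_t,t)$ in its own filtration, so its law is $\Pi^u$. ∎

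For an admissible $v$, define
$$\mathcal A=\int_0^\infty\sum_y\frac{(u_y-v_y)^2}{\max\{u_y,v_y,\gamma\}}\,dt,\qquad r(v)=\mathbb E_u\min\{1,\mathcal A\}.$$

**Lemma C.2 (Truncated Risk).** Every minimizer $\hat v$ over a class $\mathcal F$ as in Definition 2.3 satisfies $\mathbb E\,r(\hat v)\le98(1+\log|\mathcal F|)/n$.

*Proof.* Fix $v$, put $g_y=\varphi'(v_y)-\varphi'(u_y)$, and define
$$Y=\int_0^\infty\sum_y\big(D_\varphi(u_y,v_y)+g_yu_y\big)\,dt-\sum_{\text{jumps}}g.$$
The last sum evaluates $g$ at each move taken. By (B.1), $\ell(x;v)-\ell(x;u)=\mathbb E_{u_x}Y$.

The exponential supermartingale of a jump process gives
$$\mathbb E_u\exp\Big(\frac12\sum_{\text{jumps}}g-\int_0^\infty\sum_yu_y(e^{g_y/2}-1)\,dt\Big)\le1.$$
The exponent equals $-Y/2+\int_0^\infty\sum_yI(u_y,v_y)\,dt$, where
$$I(a,a')=\frac12\int_a^{a'}\varphi''(s)\Big(s-a\,e^{(\varphi'(s)-\varphi'(a))/2}\Big)ds.$$
This identity follows by differentiating in $a'$.

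Since $\varphi''(s)\le1/s$, the term in parentheses has the sign of $s-a$ and magnitude at least $|s-\sqrt{as}|$. For $s\ge a/2$, this magnitude is at least $|s-a|/3$. Integrating over the half of the interval nearest to $a$ gives
$$I(a,a')\ge\frac{(a-a')^2}{48\max\{a,a',\gamma\}}.$$
Thus $\mathbb E_ue^{-Y/2+\mathcal A/48}\le1$. By Jensen's inequality, Lemma C.1 and Cauchy–Schwarz,
$$\mathbb E_{x\sim P}\,e^{-(\ell(x;v)-\ell(x;u))/4}\le\mathbb E_ue^{-Y/4}\le\big(\mathbb E_ue^{-\mathcal A/48}\big)^{1/2}\le e^{-r(v)/98}.$$
Hence $\Pr[\widehat{\mathcal L}(v)\le\widehat{\mathcal L}(u)]\le e^{-nr(v)/98}$. A union bound gives $\Pr[r(\hat v)>s]\le|\mathcal F|e^{-ns/98}$. Integrating this tail proves the lemma. ∎

**Lemma C.3 (Stability).** Let $u,v$ be bounded velocities. Split the triples (time, state, move) measurably into two classes, and put
$$\mathcal H=\int_0^\infty\sum_{y\text{ in class 1}}\frac{(u_y-v_y)^2}{\max\{u_y,v_y\}}\,dt,\qquad\mathcal B=\int_0^\infty\sum_{y\text{ in class 2}}|u_y-v_y|\,dt.$$
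Then
$$\mathrm{TV}(\Pi^u,\Pi^v)\lesssim\sqrt{\mathbb E_u\min\{1,\mathcal H\}}+\mathbb E_u\min\{1,\mathcal B\}.$$

*Proof.* Let $w$ equal $v$ on class 1 and $u$ on class 2. Let $\varrho$ be the time at which the running integral defining $\mathcal H$ reaches $1/4$, and put $Y=\min\{\mathcal H,1/4\}$. Let $D$ be the $L^2$ distance between the square-root densities of $\Pi^u$ and $\Pi^w$, both stopped at $\varrho$.

Compare each stopped law with that of the velocity $(u+w)/2$. By (B.2), the KL divergences are at most $\mathbb E_uY$ and $\mathbb E_wY$. The squared distance between square-root densities is at most the KL divergence. Using $\sqrt Y\le1/2$, two applications of the triangle inequality give
$$D\le\sqrt{\mathbb E_uY}+\sqrt{\mathbb E_wY}\le2\sqrt{\mathbb E_uY}+D/2.$$
Consequently,
$$\mathrm{TV}(\Pi^u,\Pi^w)\le D+\Pi^u[\varrho<\infty]\le4\sqrt{\mathbb E_uY}+4\,\mathbb E_uY.$$

Next, couple the chains for $w$ and $v$ so that they make common moves at rates $\min\{w,v\}$ until they separate. They separate at rate $\|w-v\|_1$. Stop when the running integral defining $\mathcal B$ reaches $1$. Both the probability of separating before this time and the probability of reaching it are at most $\mathbb E_w\min\{1,\mathcal B\}$. Hence
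$$\mathrm{TV}(\Pi^w,\Pi^v)\le2\,\mathbb E_u\min\{1,\mathcal B\}+2\,\mathrm{TV}(\Pi^u,\Pi^w).\qquad∎$$

### C.2 Main Proof of Theorem 4.1

Lemma C.1 gives the jump budget and the finiteness of the loss. Admissible rates lie in $[0,3]$, where $1/3\le\varphi''\le\kappa/3$. This gives the condition number.

Fix an admissible $v$, and apply Lemma C.3 with the following classes.

- If $\delta>0$, class 2 consists of the moves into leaves with $\max\{u_y,v_y\}<\gamma$. Inner moves have $u_y\ge\beta$, so $\mathcal H\le(1+\gamma/\beta)\mathcal A$. Let $\Theta$ be the time spent at depth $h-1$, so that $\mathbb E_u\Theta\le2$.
- If $\delta=0$, class 2 consists of all moves with $\max\{u_y,v_y\}<\gamma$. Then $\mathcal H\le\mathcal A$. Let $\Theta$ be the time before absorption, so that $\mathbb E_u\Theta\le2h$.

In both cases Cauchy–Schwarz gives $\mathcal B^2\le\gamma(b+1)\Theta\mathcal A$. Splitting according to whether $\mathcal A>1$, we obtain
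$$\mathbb E_u\min\{1,\mathcal B\}\le r(v)+\sqrt{\gamma(b+1)\,\mathbb E_u\Theta\cdot r(v)}.$$
Since $r(v)\le1$ and $\mathrm{TV}(P,P^v)\le\mathrm{TV}(\Pi^u,\Pi^v)$,
$$\mathrm{TV}(P,P^v)^2\lesssim\begin{cases}\big(1+b/(\delta\kappa)\big)\,r(v),&\delta>0,\\[2pt] \big(1+bh/\kappa\big)\,r(v),&\delta=0.\end{cases}$$
Take $v=\hat v$ and apply Lemma C.2. ∎

## D Proof of Theorem 5.1

Put $k=1+\log q$.

**Upper bound.** If $L\le4k$, use the tree design with $\delta=0$, $h=L$ and $b=\lceil q\rceil$. Theorem 4.1 gives $\Gamma\lesssim1+qk/\kappa$.

If $L>4k$, take $\delta=1/(16k)$, $h=\lfloor L/(1+4\delta)\rfloor$ and $b=\lceil N^{1/h}\rceil$. This design has jump budget $L$. Since $h\ge L(1-1/(2k))$, we have $N^{1/h}\le q^{1+1/k}\le eq$. Theorem 4.1 again gives $\Gamma\lesssim1+qk/\kappa$.

**Lower bound.** Fix any design. Consider the distributions $(3/4,1/4)$ and $(1/4,3/4)$ on two outcomes, and let $\mathcal F$ consist of their marginal velocities. With $n=1$, every selection rule errs with probability at least $1/4$ under one of them. An error costs $1/2$ in total variation. Hence $\Gamma\gtrsim1$, which suffices when $q<e^2$.

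For $q\ge e^2$, take $\eta=1/\log q$ in Theorem 3.1. Then $G\gtrsim q/(\kappa k^{11})$. If $G<1$, the bound $\Gamma\gtrsim1$ again suffices.

If $G\ge1$, take $\epsilon=\min\{\epsilon_0,1\}$, $n=\lfloor G/\epsilon^2\rfloor$ and $\mathcal F=\{u^P,v_+,v_-\}$. With probability at least $c$, every minimizer has error at least $\epsilon$. Therefore $\Gamma\ge cn\epsilon^2/\log3\gtrsim G$. ∎
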